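# Self-normalization without the log-determinant for streaming regression on time-invariant features

Claude

*Autonomous unpublished manuscript*

We study the regression of a real signal on linear time-invariant filters of its own past, under Gaussian noise. Nothing is assumed about the dynamics, which may have infinite memory, repeated unit roots or exponential growth. For general adaptive designs, self-normalized bounds must pay a log-determinant, which here can be as large as the sample size. We show that time invariance removes it. For ordinary, ridge and kernel least-squares, the squared self-normalized noise term is at most $C\sigma^2d\ln(d/\delta)$ at each sample size, where $d$ is the effective dimension. Over any convex class of filters, the least-squares error is within one logarithm of the usual bound for a Gaussian shift model with the same Fisher information. It is also within a polylogarithmic factor of the bound obtained by treating the observed design as fixed. The order $d\ln(d/\delta)$ is exact. With $d$ unit roots the likelihood ratio statistic is of order $d\ln d$, and no estimator avoids the product $d\ln(1/\delta)$.

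*Keywords:* autoregression; convex least-squares; dependent variables; self-normalized; Toeplitz matrices

## 1. Introduction

**Motivation** A learner who forecasts a signal from its own past must decide how far to trust the fitted model. For a design fixed in advance the answer is classical. Least-squares with $d$ features has squared in-sample error of order $\sigma^2(d+\ln(1/\delta))$, whatever the features are. For a convex class, a local Gaussian width takes the place of $d$.

Maillard (2016) sought such guarantees for non-stationary streams whose features depend on the past, at stopping times and with a radius computable from the data. We show that the fixed-design theory carries over, up to logarithms, to all linear time-invariant features.

**Challenges** Let $G_n$ be the Gram matrix of the features, and $S_n$ their sum weighted by the noise. For deterministic $V\succ0$, the Laplace method gives, with probability $1-\delta$,
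$$\|S_n\|^2_{(G_n+V)^{-1}}\le\sigma^2\big[\ln\det(I+V^{-1}G_n)+2\ln(1/\delta)\big].\tag{1}$$
The right side diverges as $V\to0$. It grows like $k^2\ln n$ for a $k$-fold unit root, and linearly in $n$ for an explosive signal.

The usual remedy is to show that $G_n$ is comparable to a deterministic matrix. Here, however, $G_n$ can be exponentially smaller than its mean in a random direction (Section 2.2), and these are the directions along which least-squares overfits.

**Setting** The learner observes real numbers $y_0,y_1,\dots$, and the information at step $t$ is $x_t=(y_{t-1},\dots,y_0)$. A *filter* is any real sequence $f=(f_j)_{j\ge1}$, acting by $f(x_t)=\sum_{j=1}^tf_jy_{t-j}$. We assume throughout that
$$y_t=f^\star(x_t)+\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,\sigma^2),\tag{2}$$
where $f^\star$ is an arbitrary filter. After $n$ observations, we write
$$\|f\|_n^2=\sum_{t<n}f(x_t)^2,\qquad I_n(f)=\mathbb E\|f\|_n^2/\sigma^2 .$$
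The quadratic form $I_n$ is the Fisher information at $f^\star$.

The letters $c,C$ denote positive absolute constants, which may change from line to line. We always take $\delta\in(0,1/2]$ and put $L_n=\ln(n/\delta)$.

**Classes** Given filters $\varphi_1,\dots,\varphi_p$, let $\varphi(x_t)\in\mathbb R^p$ be the feature vector, and set
$$G_n=\sum_{t<n}\varphi(x_t)\varphi(x_t)^\top,\qquad S_n=\sum_{t<n}\varphi(x_t)\xi_t .$$
The first $k$ lags give the autoregression AR($k$). Moving averages, exponential smoothers and fractional filters are other examples. We also consider arbitrary convex sets of filters, such as balls for a kernel norm, a weighted $\ell_1$ norm or a Hankel nuclear norm.

**Previous work** Inequality (1) is due to de la Peña, Lai and Shao (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). Durand, Maillard and Pineau (2018) treat kernels with unknown variance. Without regularization, Maillard (2016) localizes the eigenvalues of $G_n$, and pays $p\ln(\lambda_{\max}/\lambda_0)$ when $\lambda_{\min}\ge\lambda_0$. Whitehouse, Wu and Ramdas (2023) and Janz (2026) refine this dependence on the spectrum.

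For arbitrary predictable features, such terms are necessary. Lattimore (2023) and Hu and Simchi-Levi (2026) show that the information gain cannot be removed. Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that $\|S_n\|^2_{G_n^\dagger}$ can be of order $n$ with two features. This statistic is invariant under rescaling of the features, so a radius depending on $\lambda_{\max}$ alone, as in Theorem 3.3 of Maillard (2016), cannot hold for all designs. Some structure is needed.

For autoregressions, Lai and Wei (1983) prove consistency at every fixed parameter, and Chan and Wei (1988) find the limit laws at unit roots. Uniform results cover the first order (Bercu and Touati, 2008; Magdalinos and Petrova, 2025), a single root near unity (Mikusheva, 2007), and non-explosive systems integrated of order at most one (Holberg and Ditlevsen, 2023).

The finite-sample bounds of Simchowitz et al. (2018), Sarkar and Rakhlin (2019) and González and Rojas (2020) depend on the system, through Gramians, Jordan bases or stability constants. For general classes, Ziemann and Tu (2022) bound a martingale offset complexity under mixing and hypercontractivity conditions. We know of no published bound for convex classes that is free of conditions on the dynamics.

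**Outline and contribution** Section 2 introduces the algebra of filters and shows how feedback causes overfitting. Section 3 contains the upper bounds. Theorem 3.1 replaces the log-determinant in (1) by $d\ln(d/\delta)$, and Theorem 3.2 treats every convex class. Section 4 shows that both logarithms in Theorem 3.1 are needed.

The proofs are in Section 5. Their core is Theorem 5.5: the random ellipsoid defined by $G_n$ lies in a deterministic, non-convex set of small volume.

## 2. Preliminary remarks regarding the filters

In this section and in all proofs, we rescale so that $\sigma=1$.

### 2.1. The algebra of filters

Fix $n$, and identify $v\in\mathbb R^n$ with $\sum_{t<n}v_tz^t$ in the commutative ring $\mathcal R=\mathbb R[z]/(z^n)$. Multiplication by $g$ is a lower triangular Toeplitz matrix $T_g$. If $J$ reverses the coordinates, then $T_g^\top=JT_gJ$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Put
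$$\|g\|_*^2=\|T_g\|_F^2=g^\top Dg,\qquad D=\operatorname{diag}(n,n-1,\dots,1).$$
Model (2) reads $y=\xi/(1-f^\star)$. To a filter $f$ we associate $g=f/(1-f^\star)$, which has no constant term. Then
$$(f(x_t))_{t<n}=g\xi,\qquad\|f\|_n=\|g\xi\|,\qquad I_n(f)=\|g\|_*^2 .$$
Define
$$\ell(g)=\langle g\xi,\xi\rangle-\tfrac12\|g\xi\|^2=\tfrac12\|\xi\|^2-\tfrac12\|(1-g)\xi\|^2 .$$
This is the log-likelihood ratio of $f^\star+f$ against $f^\star$. For deterministic $g$ without constant term,
$$\mathbb Ee^{\ell(g)}=1,\qquad\mathbb E\|g\xi\|^2=\mathbb E\langle g\xi,\xi\rangle^2=\|g\|_*^2 .\tag{3}$$

### 2.2. Overfitting by reflection of a zero

Let $F(s)=\sum_{t<n}\xi_te^{-st}$. For $s>0$, let $\lambda=e^s$ and $\Phi_s=(1-z/\lambda)/(1-\lambda z)$. If $v=\xi/(1-\lambda z)$, then
$$\lambda^2(\Phi_s\xi)_t^2-\xi_t^2=(\lambda v_t-v_{t-1})^2-(v_t-\lambda v_{t-1})^2=(\lambda^2-1)(v_t^2-v_{t-1}^2).$$
Summing over $t$ gives
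$$\ell(1-\Phi_s)=\tfrac12(1-e^{-2s})\big(\|\xi\|^2-e^{2s(n-1)}F(s)^2\big).\tag{4}$$
For $n\ge2$, $F$ changes sign on $[1,2]$ with probability bounded away from zero. At such a zero, $g=1-\Phi_s$ explains a constant fraction of pure noise. It satisfies $\|g\xi\|\le2\|\xi\|$, although $\|g\|_*$ is exponentially large in $n$.

Our upper bounds limit how well a convex class can imitate these filters. Our lower bounds exhibit such imitations.

## 3. Least-squares strategies on filters

### 3.1. Mean estimates

**Theorem 3.1 (Ordinary, ridge and kernel least-squares)** *Let $\varphi_1,\dots,\varphi_p$ be any filters and let $V\succeq0$ be deterministic. Put $\bar G_n=\mathbb EG_n$ and*
$$d=\max\big\{1,\operatorname{tr}\big(\bar G_n(\bar G_n+V)^\dagger\big)\big\}\le p .$$
*For every $f^\star$ and every $n$, with probability at least $1-\delta$,*
$$\|S_n\|^2_{(G_n+V)^\dagger}\le C\sigma^2d\ln(d/\delta).$$

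Suppose that $f^\star=\theta^{\star\top}\varphi$ and that $G_n+V$ is invertible. The estimate $\hat\theta_n=(G_n+V)^{-1}\sum_{t<n}\varphi(x_t)y_t$ then satisfies
$$\|\hat\theta_n-\theta^\star\|_{G_n+V}\le\|\theta^\star\|_V+\sigma\sqrt{Cd\ln(d/\delta)} .$$
The choice $V=0$ is allowed. Hilbert spaces of filters are covered as well, because only $n-1$ coefficients of a filter matter at time $n$.

Now let $\mathcal H$ be any convex set of filters with $\mathcal H=-\mathcal H$. Let $Z$ be the centered linear Gaussian process with $\mathbb EZ(f)^2=I_n(f)$. Let $\mathbb E'$ integrate over independent standard normal variables $\xi'_t$, with the data held fixed. Define
$$w_n(r)=\mathbb E\sup_{f\in\mathcal H,\ I_n(f)\le r^2}Z(f),\qquad\hat w_n(r)=\frac1\sigma\,\mathbb E'\sup_{f\in\mathcal H,\ \|f\|_n\le\sigma r}\ \sum_{t<n}f(x_t)\xi'_t .$$
Let $r_n$ be the least $r\ge1$ with $w_n(r)\le r^2$, and define $\hat r_n$ likewise from $\hat w_n$.

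These are the usual critical radii of least-squares (see Chatterjee, 2014). The first belongs to the Gaussian shift model with information $I_n$. The second belongs to regression on the observed design with fresh noise.

**Theorem 3.2 (Convex classes)** *For every $f^\star$ and every symmetric convex $\mathcal H$, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*
$$\sup_{f\in\mathcal H}\Big\{\sum_{t<n}f(x_t)\xi_t-\tfrac12\|f\|_n^2\Big\}\le C\sigma^2L_nr_n^2,\tag{5}$$
$$r_n^2\le CL_n^2(\hat r_n^2+L_n).\tag{6}$$
*In particular, let $\hat f_n$ be a least-squares estimate over a convex class $\mathcal F\ni f^\star$, and take $\mathcal H=\mathcal F-\mathcal F$. On the same event,*
$$\|\hat f_n-f^\star\|_n^2\le C\sigma^2L_nr_n^2\le C'\sigma^2L_n^3(\hat r_n^2+L_n).$$

**Discussion** The left side of (5) is an offset complexity in the sense of Liang, Rakhlin and Sridharan (2015), except that the noise also drives the design. Up to logarithms, the theorem says that this dependence can be ignored.

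Given $\sigma$, the last bound is computable from the data. For $\mathcal H=\{\theta^\top\varphi:\|\theta\|\le B\}$, the Cauchy–Schwarz inequality gives
$$\hat r_n^2\le1+\inf_{\lambda>0}\big\{\lambda B^2/\sigma^2+\operatorname{tr}\big(G_n(G_n+\lambda I)^{-1}\big)\big\}.$$
An exponentially large eigenvalue of $G_n$ adds at most one to this trace. It adds order $n$ to the information gain.

**Remark 3.3** Convexity cannot be weakened to star-shapedness. Take $f^\star=0$, and let $\mathcal H$ consist of all multiples of $1-\Phi_s$, $s\in[1,2]$. After normalization in $\|\cdot\|_*$, this curve has bounded length, so $r_n\le C$. Yet by (4), the left side of (5) is of order $n$ with probability bounded away from zero.

The restriction to a scalar signal also matters. Least-squares is inconsistent for a vector autoregression whose coordinates share an explosive root (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019).

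### 3.2. Variance estimates and the next observation

Let $f^\star=\theta^{\star\top}\varphi$. Let $\hat\theta_n$ be an ordinary least-squares estimate, and $\hat\sigma_n^2$ its mean squared residual.

**Corollary 3.4 (Empirical interval at a stopping time)** *Put $\beta_n=Cp\ln(pn/\delta)$ with $C$ large enough. Let $N$ be finite, with $\{N=n\}$ determined by $y_0,\dots,y_{n-1}$. With probability at least $1-\delta$, both of the following hold. For all $n$,*
$$\big|\hat\sigma_n^2/\sigma^2-1\big|\le\sqrt{\beta_n/(pn)}+\beta_n/n .$$
*If $N\ge9\beta_N$ and $G_N$ is invertible, then*
$$|y_N-\hat\theta_N^\top\varphi(x_N)|\le\sqrt2\,\hat\sigma_N\Big(\sqrt{\beta_N}\,\|\varphi(x_N)\|_{G_N^{-1}}+\sqrt{2\ln(6/\delta)}\Big).$$

This interval requires no bound on the noise level, the parameter, the features or the spectrum of $G_N$.

## 4. Optimality of the radius

Consider AR($k$) with coefficient vector $\theta\in\mathbb R^k$, and take the $k$ lags as features. The likelihood ratio statistic is
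$$Q_n=\|\hat\theta_n-\theta\|_{G_n}^2/\sigma^2=\|S_n\|^2_{G_n^\dagger}/\sigma^2 .$$
For a fixed design it would be $\chi^2_k$, with quantiles of order $k+\ln(1/\delta)$.

**Theorem 4.1 (Repeated unit root)** *If $1-f^\star=(1-z)^k$, $k\ge2$ and $n\ge k^2$, then*
$$\mathbb P(Q_n\ge ck\ln k)\ge1-C/\ln k .$$

**Theorem 4.2 (All estimators)** *There is an absolute $\delta_0>0$ with the following property. For all $k\ge1$ and $\delta\le\delta_0$, there is an $n$ such that every estimator $\tilde\theta$, even one that knows $\sigma$, satisfies*
$$\sup_{\theta\in\mathbb R^k}\mathbb P_\theta\Big(\|\tilde\theta-\theta\|^2_{G_n}\ge c\sigma^2k\ln(1/\delta)\Big)>\delta .$$

Together with Theorem 3.1, these give the following.

**Corollary 4.3 (Exact order)** *For $\delta\le\delta_0$, the supremum over $\theta$ and $n$ of the $(1-\delta)$-quantile of $Q_n$ lies between $ck\ln(k/\delta)$ and $Ck\ln(k/\delta)$. If also $\delta\le1/k$, no estimator has a uniform radius of smaller order.*

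Since $r_n^2\le k$ for AR($k$), Theorem 4.1 with $n=k^2$ also shows that the factor $L_n$ in (5) cannot be improved in general.

## 5. Self-normalized techniques for time-invariant features

We use two standard Gaussian facts. For $A\succeq0$ and $x>0$ (Laurent and Massart, 2000),
$$\mathbb P\big(\xi^\top A\xi>2\operatorname{tr}A+3\|A\|x\big)\le e^{-x}.\tag{7}$$
For a centered Gaussian vector $Y$ and $0<\alpha\le2$, diagonalization and concavity give
$$\mathbb E\|Y\|^\alpha\ge\mathbb E|\xi_0|^\alpha\,(\mathbb E\|Y\|^2)^{\alpha/2}.\tag{8}$$
In the upper bounds, it suffices to obtain failure probability $C\delta$, since rescaling $\delta$ only changes constants. We write $\Lambda^k$ for the $k$-th exterior power.

The first lemma collects facts about polynomials. Part (b) is a vector form of an anticoncentration argument of Kane (2011).

**Lemma 5.1 (Polynomials)** *Let $\Omega\not\equiv0$ be a polynomial of degree at most $k$, $k\ge1$, with values in a Euclidean space.*

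*(a) If $\Omega$ has one variable, $\zeta$ has a density bounded by $b$, and $s\in\mathbb R$, then*
$$\mathbb E\big(\|\Omega(\zeta+s)\|/\|\Omega(\zeta)\|\big)^{1/(2k)}\le1+3\sqrt{b|s|}.$$

*(b) If $\Omega$ has $n$ variables, then $\mathbb E\big(\|\nabla\Omega(\xi)\|_F/\|\Omega(\xi)\|\big)^{1/2}\le Ck$.*

*(c) If $\Omega^{\rm top}$ is the homogeneous part of degree $k$, and $\gamma$ is a standard complex Gaussian vector, then $\mathbb E\|\Omega(\xi)\|\ge3^{-k}(\mathbb E\|\Omega^{\rm top}(\gamma)\|^2)^{1/2}$.*

**Proof of Lemma 5.1:** Let $\eta$ be standard Gaussian in the target space. The quantity $\mathbb E\ln|\langle u,\eta\rangle|-\ln\|u\|$ does not depend on $u\ne0$. By Jensen's inequality,
$$(\|u\|/\|v\|)^\alpha\le\mathbb E\big|\langle u,\eta\rangle/\langle v,\eta\rangle\big|^\alpha\qquad(\alpha>0).\tag{9}$$

(a) By (9), we may take $\Omega$ scalar, with complex roots $a_j$. The ratio is at most $\prod_j(1+|s|/|\zeta-a_j|)$. By the arithmetic–geometric mean inequality, its power $1/(2k)$ is at most $1+k^{-1}\sum_j(|s|/|\zeta-a_j|)^{1/2}$. Finally, $\mathbb E|\zeta-a|^{-1/2}\le2\sqrt{2b}$ for every $a$.

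(b) Let $\xi(\phi)=\xi\cos\phi+\xi'\sin\phi$, where $\xi'$ is an independent copy of $\xi$. The function $u(\phi)=\langle\Omega(\xi(\phi)),\eta\rangle$ is $e^{-ik\phi}$ times a polynomial in $e^{i\phi}$ with at most $2k$ roots $a_j$. Hence
$$|u'/u|^{1/2}\le\sqrt k+\sum_j|e^{i\phi}-a_j|^{-1/2},$$
and the average of the right side over $\phi$ is at most $Ck$. For each $\phi$, the vector $\xi(\phi)$ and its derivative are independent and standard. So (9) gives $\mathbb E(\|\nabla\Omega(\xi)\xi'\|/\|\Omega(\xi)\|)^{1/2}\le Ck$. Apply (8) to $\xi'$.

(c) Write $\Omega^{\rm top}(v)=\sum_{|\alpha|=k}c_\alpha v^\alpha$. The top-degree terms of the Hermite expansion give
$$\mathbb E\|\Omega(\xi)\|^2\ge\sum_\alpha\alpha!\,\|c_\alpha\|^2=\mathbb E\|\Omega^{\rm top}(\gamma)\|^2 .$$
Gaussian hypercontractivity gives $\|\Omega\|_{L^4}\le3^{k/2}\|\Omega\|_{L^2}$. Hölder's inequality then yields $\|\Omega\|_{L^2}\le3^k\|\Omega\|_{L^1}$. □

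The next lemma says that, for complex noise, every minor of the Gram matrix is unbiased. Its proof combines Wick's formula with Borchardt's identity, as Peres and Virág (2005) do for the zeros of the Gaussian power series.

**Lemma 5.2 (Expected minors)** *For a standard complex Gaussian vector $\gamma$, we have $\mathbb E\,\Lambda^k(T_\gamma^*T_\gamma)=\Lambda^kD$.*

**Proof of Lemma 5.2:** Extend $\gamma$ to an infinite sequence, and work with formal power series. Entry $(i,j)$ of $T_\gamma T_\gamma^*$ is the coefficient of $z^iw^j$ in $\gamma(z)\bar\gamma(w)/(1-zw)$. The minor with rows $i_1,\dots,i_k$ and columns $j_1,\dots,j_k$ is therefore the coefficient of $\prod_az_a^{i_a}w_a^{j_a}$ in
$$\prod_{a=1}^k\gamma(z_a)\bar\gamma(w_a)\cdot\det\Big(\frac1{1-z_aw_b}\Big).$$
By Wick's formula and Borchardt's identity, the expectation of this series is
$$\operatorname{per}\Big(\frac1{1-z_aw_b}\Big)\det\Big(\frac1{1-z_aw_b}\Big)=\det\Big(\frac1{(1-z_aw_b)^2}\Big).$$
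Since $(1-zw)^{-2}=\sum_i(i+1)z^iw^i$, the expected minors are those of $\operatorname{diag}(1,\dots,n)$. Conclude with $T_\gamma^*T_\gamma=J\,\overline{T_\gamma T_\gamma^*}\,J$. □

### 5.1. Localization of the random ellipsoid

Let $K\subset\mathcal R$ be a deterministic subspace of dimension $k\ge1$. Equip it with the norm $\|\cdot\|_*$ and the corresponding Lebesgue measure. Fix an orthonormal basis $g_1,\dots,g_k$, and let $X(v)$ be the matrix with columns $g_iv$. It has rank $k$ whenever $v_0\ne0$. Put
$$\Omega_K(v)=\Lambda^kX(v),\qquad\Delta(g)=\det(I+T_g^\top T_g).$$
We show that the sublevel sets of $\Delta$ have small volume, and then that one of them, suitably dilated, contains the random ellipsoid.

**Lemma 5.3 (Volume)** $\displaystyle\int_K\Delta(g)^{-3/2}\,dg\le11^k$.

**Proof of Lemma 5.3:**

**1. A mixture of Gaussian priors.** Let $H(v,v')=X(v)^\top X(v)+X(v')^\top X(v')$. Let $\mu$ be the density of $\mathcal N(0,H(\xi,\xi')^{-1})$ on $K$, averaged over independent standard $\xi,\xi'$. It integrates to one.

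Fix $g$ and put $\Sigma=(I+T_g^\top T_g)^{-1}$. The quadratic form $H(v,v')$ takes the value $\|T_gv\|^2+\|T_gv'\|^2$ at $g$. Absorbing this into the Gaussian weights gives
$$\mu(g)=(2\pi)^{-k/2}\det\Sigma\cdot\mathbb E\sqrt{\det H(\eta,\eta')},\qquad\eta,\eta'\ \text{i.i.d. }\mathcal N(0,\Sigma).$$

**2. A factorization of $\Sigma$.** We use a displacement rank argument (Kailath, Kung and Morf, 1979). Since $T_z$ commutes with $T_g$, and $I-T_z^\top T_z$ is a rank-one projection, the matrix $\Sigma^{-1}-T_z^\top\Sigma^{-1}T_z$ is positive semidefinite of rank at most two.

With $B=\Sigma^{-1/2}T_z\Sigma^{1/2}$, the same holds for $I-B^\top B$, and hence for $I-BB^\top$. Thus $\Sigma-T_z\Sigma T_z^\top=hh^\top+h'h'^\top$ for some vectors $h,h'$. Conjugating by the powers of $T_z$ and summing gives
$$\Sigma=T_hT_h^\top+T_{h'}T_{h'}^\top .$$
Let $R$ be the $2n\times n$ matrix that stacks $T_h$ above $T_{h'}$. Then
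$$R^\top R=J\Sigma J\preceq I,\qquad\tfrac12RR^\top\preceq\operatorname{diag}(\Sigma,\Sigma).$$

**3. A lower bound on the density.** By the last inequality, $(\eta,\eta')$ has the law of $R\xi/\sqrt2$ plus an independent Gaussian vector. Condition on that vector.

Now $\sqrt{\det H(\eta,\eta')}$ is the norm of the $k$-th exterior power of the matrix stacking $X(\eta)$ above $X(\eta')$. This exterior power is a polynomial in $\xi$. By commutativity, $X(h\xi)=T_hX(\xi)$, so its part of degree $k$ is $2^{-k/2}(\Lambda^kR)\,\Omega_K(\xi)$.

The singular values of $R$ are at most one, and their product is $\sqrt{\det\Sigma}$. So every singular value of $\Lambda^kR$ is at least $\sqrt{\det\Sigma}$. Lemma 5.2 gives $\mathbb E\|\Omega_K(\gamma)\|^2=\det(g_i^\top Dg_j)=1$. By Lemma 5.1(c),
$$\mu(g)\ge(2\pi)^{-k/2}\,3^{-k}\,2^{-k/2}(\det\Sigma)^{3/2}\ge11^{-k}\Delta(g)^{-3/2}.$$
Integrate over $K$. □

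**Lemma 5.4 (Containment)** *Let $\kappa=(k/\delta)^C$ with $C$ large enough. With probability at least $1-\delta$, all $g,h\in K$ with $\|g\xi\|\le1$ and $\|h\|_*\le1$ satisfy $\Delta((g+h)/\kappa)\le\kappa^k$.*

The idea is as follows. If $g\xi$ is small, the large part of the range of $T_g$ lies near $K\xi$. It is also nearly annihilated by $T_\xi$, because $T_\xi T_g=T_{g\xi}$. But $T_\xi$ cannot contract volumes in $K\xi$ by much. Steps 2 and 3 below make this argument independent of $n$.

**Proof of Lemma 5.4:** Call a quantity *moderate* if it is at most $(k/\delta)^C$ outside an event of probability $C\delta$. Let $P$ be the orthogonal projection on $K\xi$. Let $\tilde g_1,\dots,\tilde g_k$ be a basis of $K$, depending on $\xi$, such that the vectors $\tilde g_i\xi$ are orthonormal.

**1. The range of $T_g$ is close to $K\xi$.** The ratio $\|\nabla\Omega_K\|_F/\|\Omega_K\|$ does not depend on the basis, so we compute it at $\xi$ in the basis $(\tilde g_i)$.

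Differentiation in coordinate $s$ replaces one factor $\tilde g_i\xi$ of the wedge product by $T_{\tilde g_i}e_s$. The terms that contain $(I-P)T_{\tilde g_i}e_s$ are orthogonal to one another and to $\Omega_K(\xi)$. The remaining terms are multiples of $\Omega_K(\xi)$. Therefore
$$\beta^2:=\sum_i\|(I-P)T_{\tilde g_i}\|_F^2\le\|\nabla\Omega_K(\xi)\|_F^2/\|\Omega_K(\xi)\|^2 .$$
By Lemma 5.1(b), $\beta$ is moderate.

**2. A subspace independent of $\xi$.** We use the randomized range finder of Halko, Martinsson and Tropp (2011). Let $\Gamma$ be an independent $n\times(2k+1)$ standard Gaussian matrix. Let $W$ be spanned by the columns of all $T_g\Gamma$, $g\in K$. Then $m=\dim W\le3k^2$. Let $\Pi$ be the orthogonal projection on $W$.

Condition on $\xi$ and take $T=T_{\tilde g_i}$. Choose an orthogonal matrix $(O_1,O_2)$ such that the span of the $k$ columns of $O_1$ contains the row space of $PT$. Then $\|TO_2\|_F\le\|(I-P)T\|_F$. With $\Gamma_j=O_j^\top\Gamma$, the matrix $T\Gamma\Gamma_1^\dagger O_1^\top$ has range in $W$ and differs from $T$ by
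$$TO_2(\Gamma_2\Gamma_1^\dagger O_1^\top-O_2^\top).$$
The inverse Wishart mean gives $\mathbb E\|\Gamma_1^\dagger\|_F^2=1$. So this difference has expected squared Frobenius norm $2\|TO_2\|_F^2$. Hence
$$\mathbb E\Big[\sum_i\|(I-\Pi)T_{\tilde g_i}\|_F^2\,\Big|\,\xi\Big]\le2\beta^2,$$
and the sum is moderate.

**3. A normalized multiplication operator.** Now condition on $\Gamma$. View an orthonormal basis $u_1,\dots,u_m$ of $W$ as polynomials. By the Fejér–Riesz theorem, there is a real polynomial $q$ of degree less than $n$, without zeros in the closed unit disc, such that $|q|^2=1+\sum_i|u_i|^2$ on the unit circle. In particular $\|q\|^2=m+1$.

Put $\Theta(v)=\Pi T_{v/q}$. As $s$ varies, the numbers $\langle u_i,T_{v/q}e_s\rangle$ are distinct Fourier coefficients of $\bar u_iv/q$. Bessel's inequality gives $\|\Theta(v)\|_F\le\|v\|$. Moreover,
$$\Theta(v)v'=\Theta(v')v,\qquad\Theta(v)T_g=\Theta(gv),\qquad\Theta(q)=\Pi .$$
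The first identity, applied column by column, gives $\mathbb E\|\Theta(\xi)B\|_F^2\le\|B\|_F^2$ for every fixed matrix $B$.

This has two consequences. First, with $A(v)=\Theta(v)\Pi$, we have $\|A(\xi)\|\le\sqrt{m/\delta}$ with probability at least $1-\delta$. Second, with probability at least $1-\delta$,
$$\|\Theta(\xi)(I-\Pi)T_g\|_F^2\le(k/\delta)\,\|(I-\Pi)T_g\|_F^2\qquad\text{for all }g\in K .$$
For the latter, sum over a Frobenius-orthonormal basis of $\{(I-\Pi)T_g:g\in K\}$ and apply Markov's inequality.

**4. Volumes in $\Pi(K\xi)$.** Write $\xi=\xi^\perp+\zeta q$, with $\zeta\sim\mathcal N(0,1/(m+1))$ independent of $\xi^\perp$. For $v=\xi^\perp+sq$, set
$$\Omega_0(s)=\Lambda^k\big(\Pi X(v)\big),\qquad\Omega_1(s)=\Lambda^k\big(A(v)\Pi X(v)\big).$$
These polynomials have degrees at most $k$ and $2k$. The matrix $\Pi X(v)$ has rank $k$ at the first column of $\Gamma$, hence at almost every $v$. So $\Omega_0(\zeta)\ne0$ almost surely.

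Let $s_1=1+\sqrt{m/\delta}$. On the event of Step 3, $A(\xi+s_1q)=A(\xi)+s_1\Pi$ shrinks no vector of $W$. Thus $\|\Omega_1(\zeta+s_1)\|\ge\|\Omega_0(\zeta+s_1)\|$.

Condition also on $\xi^\perp$. Apply Lemma 5.1(a) to $\Omega_1$ at $\zeta$ with shift $s_1$, and to $\Omega_0$ at $\zeta+s_1$ with shift $-s_1$. It follows that $(\|\Omega_0(\zeta)\|/\|\Omega_1(\zeta)\|)^{1/k}$ is moderate. If $\alpha_1,\dots,\alpha_k$ are the singular values of $A(\xi)$ restricted to $\Pi(K\xi)$, this quantity equals $(\prod_i\alpha_i)^{-1/k}$.

**5. Conclusion.** We have found $\kappa_0=(k/\delta)^C$ and an event of probability at least $1-C\delta$ on which $\|A(\xi)\|\le\kappa_0$ and $\prod_i\alpha_i\ge\kappa_0^{-k}$. On the same event, every $g\in K$ with $\|g\xi\|\le1$ satisfies
$$\|(I-P)T_g\|_F+\|(I-\Pi)T_g\|_F+\|\Theta(\xi)(I-\Pi)T_g\|_F\le\kappa_0 .$$
Let $Y=\Pi PT_g$. Its range lies in $\Pi(K\xi)$, and $\|T_g-Y\|_F\le\kappa_0$. Furthermore,
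$$A(\xi)Y=\Theta(g\xi)-\Theta(\xi)(I-\Pi)T_g-A(\xi)(I-P)T_g$$
has norm at most $3\kappa_0^2$. Inverting $A(\xi)$ on $\Pi(K\xi)$ gives
$$\det(I+Y^\top Y)\le\prod_i(1+9\kappa_0^4/\alpha_i^2)\le(10\kappa_0^6)^k .$$
Write $T_{g+h}=Y+E$, so that $\|E\|_F\le2\kappa_0$. For $\kappa\ge30\kappa_0^6$,
$$\Delta\Big(\frac{g+h}\kappa\Big)\le\det\big(I+Y^\top Y+2\kappa^{-2}E^\top E\big)\le e\,(10\kappa_0^6)^k\le\kappa^k .$$
This conclusion concerns $\xi$ alone, so the auxiliary matrix $\Gamma$ can be integrated out. □

**Theorem 5.5 (Localization)** *Let $0<\varepsilon\le\rho$. There is a deterministic set $\mathcal C\subset K$ with*
$$\ln|\mathcal C|\le Ck\ln\frac{k\rho}{\varepsilon\delta}$$
*such that, with probability at least $1-\delta$, every $g\in K$ with $\|g\xi\|\le\rho$ is within $\|\cdot\|_*$-distance $\varepsilon$ of $\mathcal C$.*

**Proof of Theorem 5.5:** By homogeneity, take $\rho=1$. By Lemma 5.3, the set $\mathcal D=\{g\in K:\Delta(g/\kappa)\le\kappa^k\}$ has volume at most $(11\kappa^{5/2})^k$.

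Let $\mathcal C$ be a maximal $\varepsilon$-separated set among the centers of unit balls contained in $\mathcal D$. The open balls of radius $\varepsilon/2$ around $\mathcal C$ are disjoint and lie in $\mathcal D$. Each has volume at least $(\varepsilon/\sqrt k)^k$, which bounds $|\mathcal C|$. The covering property follows from Lemma 5.4. □

When $K=\{0\}$ below, we take $\mathcal C=\{0\}$.

### 5.2. Mean estimates

**Proof of Theorem 3.1:** Let $g_\theta$ be the element of $\mathcal R$ associated with $\theta^\top\varphi$. Put $L=\ln(d/\delta)$ and $a^2=C_1dL$, where $C_1$ is a large constant.

**1. Splitting the features.** Discard the common kernel of $\bar G_n$ and $V$. Choose a basis that is orthonormal for $\bar G_n+V$ and orthogonal for $\bar G_n$. The diagonal values $\mu_i$ of $\bar G_n$ sum to at most $d$.

Let $E_1$ be spanned by the basis vectors with $\mu_i\ge1/2$, and $E_2$ by the others. Then $K=\{g_\theta:\theta\in E_1\}$ has dimension at most $2d$. Let $G_{(2)},V_{(2)}$ be the restrictions of the forms $G_n,V$ to $E_2$. The nonnegative Gaussian quadratic form $\tau=\operatorname{tr}(V_{(2)}^{-1}G_{(2)})$ has mean at most $2d$.

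**2. Four events.** Each of the following holds with probability at least $1-\delta$.

(i) We have $\tau\le\tau_0:=CdL$, by (7).

(ii) For all $h\in K$, $\|h\xi\|^2+\langle h\xi,\xi\rangle^2\le(4d/\delta)\|h\|_*^2$. This follows from (3) and Markov's inequality, after summing over an orthonormal basis.

(iii) The conclusion of Theorem 5.5 holds with $\rho=a(1+\sqrt{\tau_0})$ and $\varepsilon=\sqrt{\delta/(4d)}$. Here $\ln|\mathcal C|\le Cd(L+\ln C_1)$.

(iv) For all $\bar g\in\mathcal C$ and $\theta_2\in E_2$,
$$\ell(\bar g+g_{\theta_2})-\tfrac12\|\theta_2\|_V^2\le\tau/2+\ln(|\mathcal C|/\delta).$$

To obtain (iv), integrate $e^{\ell(\bar g+g_{\theta_2})}$ against $\mathcal N(0,V_{(2)}^{-1})$. The integral has mean one by (3). It equals $\det(I+V_{(2)}^{-1}G_{(2)})^{-1/2}$, which is at least $e^{-\tau/2}$, times the exponential of the maximum of the left side. Apply Markov's inequality and a union bound.

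**3. Conclusion.** Suppose that all four events hold and that $\|S_n\|_{(G_n+V)^\dagger}>a$. Then some $\theta=\theta_1+\theta_2\in E_1\oplus E_2$ satisfies
$$\|g_\theta\xi\|^2+\|\theta_2\|_V^2\le a^2,\qquad\langle g_\theta\xi,\xi\rangle\ge a^2 .$$
Since $\|g_{\theta_2}\xi\|\le a\sqrt\tau$, we have $\|g_{\theta_1}\xi\|\le\rho$. So $g_{\theta_1}=\bar g+h$ with $\bar g\in\mathcal C$, $\|h\xi\|\le1$ and $|\langle h\xi,\xi\rangle|\le1$. Now (iv) gives
$$a^2/2-a-3/2\le Cd(L+\ln C_1),$$
which is false for $C_1$ large. □

For convex classes we also need an upper bound on the empirical norm.

**Lemma 5.6 (Upper envelope)** *Let $M=\sup_{g\ne0}\|g\xi\|/\|g\|_*$. Then $\mathbb P(M^2>CL_n)\le\delta$. Consequently $(\mathbb EM^m)^{1/m}\le C\sqrt{m+\ln n}$ for $m\ge1$.*

**Proof of Lemma 5.6:** We have $M=\|T_\xi D^{-1/2}\|$. Transposing and reversing coordinates gives
$$M^2=\sup_{\|v\|=1}\sum_{t<n}\frac{(v\xi)_t^2}{t+1}\le\sup_{\|v\|=1}\frac1\pi\int_{|z|<1}|v(z)|^2|\xi(z)|^2\,dA .$$
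By Carleson's embedding theorem (Garnett, 2007, Chapter II), this is at most $C\sup_Bh^{-1}\int_B|\xi|^2dA$. The supremum runs over dyadic boxes $B$ adjacent to the unit circle, of depth $h=2^{-j}$ and angle $2\pi h$.

Each term is a quadratic form in $\xi$, with operator norm at most $2\pi$ and trace at most $\pi(1+\ln n)$. At most $2n^2$ boxes have $h\ge n^{-2}$. For every smaller box, the term is at most $2\pi\|\xi\|^2/n$. Apply (7) and a union bound, and integrate the tail to obtain the moments. □

**Proof of Theorem 3.2:** It suffices to treat one $n$, since a union bound with levels $\delta/(n(n+1))$ changes $L_n$ by a constant factor. Write $L=L_n$ and $r=r_n$. Let $\mathcal G\subset\mathcal R$ be the image of $\mathcal H$, and $\mathcal G_s=\{g\in\mathcal G:\|g\|_*\le s\}$.

By convexity, $w_n(s)/s$ is nonincreasing, so $w_n(s)\le rs$ for $s\ge r$. Also $r\le\sqrt n$. By Lemma 5.6, we may work on the event $M\le M_0:=C\sqrt L$, with $M_0\ge1$. For (5), we may assume that $\mathcal G$ is compact, by taking its closure and an increasing limit of bounded parts.

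**1. The long directions.** By John's theorem, there is an ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal G\subset\sqrt n\,\mathcal E$. Let $K$ be spanned by its semi-axes of $\|\cdot\|_*$-length at least $r$, and let $k=\dim K$. By (8), $r^2\ge w_n(r)\ge r\sqrt{k/2}$, so $k\le2r^2$.

Each $g\in\mathcal G$ is within distance $r\sqrt n\le n$ of its projection $g'$ on $K$. If $\ell(g)>0$, then $\|g\xi\|\le2\|\xi\|\le2M_0\sqrt n$, and so $\|g'\xi\|\le3M_0n$.

Apply Theorem 5.5 with $\rho=3M_0n$ and $\varepsilon=n$. With probability at least $1-\delta$, all such $g$ lie in a deterministic union of $e^{Cr^2L}$ balls of radius $2n$.

**2. Refining the cover.** For $\bar g\in\mathcal G$ and $s\ge r$, the part of $\mathcal G$ within distance $2s$ of $\bar g$ is contained in $\bar g+2\mathcal G_s$. Its Gaussian width is at most $2rs$. By Sudakov's inequality, it is covered by $e^{Cr^2}$ balls of radius $s$ centered in $\mathcal G$.

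Recenter the balls of Step 1 in $\mathcal G$, and halve their radii at most $CL$ times. This gives a deterministic set $\mathcal C'\subset\mathcal G$ with $\ln|\mathcal C'|\le Cr^2L$. Every $g\in\mathcal G$ with $\ell(g)>0$ can be written as $\bar g+h$, with $\bar g\in\mathcal C'$, $h\in2\mathcal G_r$ and $\|h\|_*\le r$.

Since $\|g\xi\|^2\ge\frac12\|\bar g\xi\|^2-\|h\xi\|^2$,
$$\ell(g)\le2\ell(\bar g/2)+\tfrac12M_0^2r^2+2U,\qquad U=\sup_{h\in\mathcal G_r}\langle h\xi,\xi\rangle .$$
By (3), with probability at least $1-\delta$, the first term is at most $2\ln(|\mathcal C'|/\delta)$ for all $\bar g$.

**3. Decoupling the remainder.** Let $\xi'$ be an independent copy of $\xi$, and let $\eta_\pm=(\xi\pm\xi')/\sqrt2$. We have $\mathbb E\langle h\xi',\xi'\rangle=0$ and
$$\langle h\xi,\xi\rangle-\langle h\xi',\xi'\rangle=\langle h\eta_+,\eta_-\rangle+\langle h\eta_-,\eta_+\rangle .$$
Use Jensen's inequality, and then Sudakov–Fernique and Gaussian concentration conditionally on $\xi$. For $m\ge1$,
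$$\|U\|_{L^m}\le2\Big\|\sup_{h\in\mathcal G_r}\langle h\xi,\xi'\rangle\Big\|_{L^m}\le C\|M\|_{L^m}\big(w_n(r)+r\sqrt m\big).$$
With $m=1+\ln(1/\delta)$, Markov's inequality gives $U\le CLr^2$ with probability at least $1-\delta$. This proves (5).

**4. The empirical radius.** We may assume $r>\hat r_n$. Then $r>1$, so $w_n(r)=r^2$. Let
$$\psi(v)=\mathbb E'\sup_{g\in\mathcal G_r}\langle gv,\xi'\rangle,\qquad B=(D^{-1/2}T_\xi^\top T_\xi D^{-1/2})^{1/2}.$$
Then $\|B\|=M$ and $\psi(\xi)=\mathbb E'\sup_{g\in\mathcal G_r}\langle D^{1/2}g,B\xi'\rangle$.

For a unit vector $u$, $\|Bu\|$ is the norm of the Gaussian vector $T_\xi D^{-1/2}u$, whose second moment is one. By Cauchy–Schwarz, (8) and Lemma 5.6,
$$\mathbb E\,u^\top Bu\ge\mathbb E\big[\|Bu\|^2/M\big]\ge(\mathbb E\|Bu\|)^2/\mathbb EM\ge c/\sqrt L .$$
Jensen's inequality in $B$ and Sudakov–Fernique now give $\mathbb E\psi(\xi)\ge cr^2/\sqrt L$.

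The function $\psi$ is a seminorm, and $\psi(v)\le r\|T_vD^{-1/2}\|_F\le r\sqrt{1+\ln n}\,\|v\|$. Gaussian concentration gives $\psi(\xi)\ge\mathbb E\psi(\xi)-CrL$ with probability at least $1-\delta$.

On $\{M\le M_0\}$, we also have $\psi(\xi)\le\hat w_n(M_0r)\le M_0r\hat r_n$. Hence $r\le CL\hat r_n+CL^{3/2}$, which is (6).

**5. Least-squares.** The error $f=\hat f_n-f^\star$ satisfies $\sum_{t<n}f(x_t)\xi_t\ge\frac12\|f\|_n^2$. The expression in braces in (5), evaluated at $f/2$, is therefore at least $\|f\|_n^2/8$. □

### 5.3. Variance estimates

**Proof of Corollary 3.4:** We have $n\hat\sigma_n^2=\sum_{t<n}\xi_t^2-\|S_n\|^2_{G_n^\dagger}$. Theorem 3.1 and a union bound give $\|S_n\|^2_{G_n^\dagger}\le\beta_n$ for all $n$, with probability at least $1-\delta/3$.

Let $u_n=\ln(6n(n+1)/\delta)$. By the chi-square bounds of Laurent and Massart (2000), with probability at least $1-\delta/3$,
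$$-2\sqrt{nu_n}\le\sum_{t<n}\xi_t^2-n\le2\sqrt{nu_n}+2u_n\qquad\text{for all }n .$$
For $C$ large, $4u_n\le\beta_n/p$. This gives the first claim, and $\sigma^2\le2\hat\sigma_N^2$ when $N\ge9\beta_N$.

Finally, $\xi_N$ is standard normal, so $|\xi_N|\le\sqrt{2\ln(6/\delta)}$ with probability at least $1-\delta/3$. Bound $(\hat\theta_N-\theta^\star)^\top\varphi(x_N)$ by Cauchy–Schwarz. □

### 5.4. Lower bounds

When $1-f^\star=(1-\lambda_0z)^k$, the $k$ lags correspond to the subspace
$$K=\operatorname{span}\{u,u^2,\dots,u^k\},\qquad u=z/(1-\lambda_0z),$$
and $Q_n=2\max_{g\in K}\ell(g)$. For $t\ge j$, the coefficient of $z^t$ in $u^j$ is $\binom{t-1}{j-1}\lambda_0^{t-j}$. For complex $\lambda\ne0$,
$$\frac{1-z/\bar\lambda}{1-\lambda z}=1+\frac{(\lambda-1/\bar\lambda)\,u}{1-(\lambda-\lambda_0)u}.\tag{10}$$
So $K$ approximates the reflection of any zero $1/\lambda$ for which $\lambda$ is close to $\lambda_0$.

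**Proof of Theorem 4.1:** We may assume that $k$ is large. Here $\lambda_0=1$. Put $\varepsilon=k/(30n)$.

**1. Counting zeros.** Let $s_j$ be the zeros of $F$ with $|s_j|\le\varepsilon$ and $\operatorname{Re}s_j>0$. Fix a smooth function $0\le\chi\le1$, supported in the unit disc, with $\chi(0)=1$. Let $\psi(s)=(\operatorname{Re}s)_+\chi(s)$, and let $\nu$ be its distributional Laplacian divided by $2\pi$.

The signed measure $\nu$ has total mass zero. It consists of a positive measure of mass $c_0>0$ on the imaginary axis, and a bounded density on the right half-disc. Green's formula gives
$$\frac1\varepsilon\sum_j\operatorname{Re}s_j\ge\sum_j\psi(s_j/\varepsilon)=\int\ln|F(\varepsilon s)|\,d\nu(s).$$
The variable $F(\varepsilon s)$ is a centered Gaussian vector in $\mathbb C$, with second moment $v(s)=\sum_{t<n}e^{-2t\varepsilon\operatorname{Re}s}$. Hence $\mathbb E\big|\ln(|F(\varepsilon s)|^2/v(s))\big|\le C$.

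On the imaginary axis, $\varepsilon v=k/30$. On the half-disc, $c\le\varepsilon v\le C/\operatorname{Re}s$, and $\ln\operatorname{Re}s$ is integrable there. As $\nu$ has mass zero, the integral differs from $\frac{c_0}2\ln k$ by a variable with bounded absolute mean. With probability at least $1-C/\ln k$, therefore,
$$\sum_j\operatorname{Re}s_j\ge c_1\varepsilon\ln k,\qquad c_1=c_0/4 .$$

**2. Reflecting them.** On this event, keep a subfamily of the zeros, closed under conjugation, such that $m=\sum_j\operatorname{Re}s_j$ lies in $[c_1\varepsilon\ln k,\ c_1\varepsilon\ln k+2\varepsilon]$. Then $m\le1/2$. With $\lambda_j=e^{s_j}$, put
$$\Phi=\prod_j\frac{1-z/\bar\lambda_j}{1-\lambda_jz},\qquad g=1-\Phi .$$
The function $\Phi(z)\xi(z)$ is a real polynomial of degree less than $n$, and $|\Phi|=e^{-m}$ on the unit circle. We have $\|\xi\|^2\ge n/2$ with probability at least $1-8/n$, and then
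$$\ell(g)=\tfrac12(1-e^{-2m})\|\xi\|^2\ge mn/4\ge ck\ln k .$$

**3. Truncating.** We have $|\lambda_j-1|\le2\varepsilon$ and $|\lambda_j-1/\bar\lambda_j|\le3\operatorname{Re}s_j$. By (10), $\Phi$ is analytic in $u$ on $|u|\le1/(4\varepsilon)$, and is bounded there by $e^{3m/(2\varepsilon)}\le k^C$. Thus $g=\sum_{j\ge1}a_ju^j$ with $|a_j|\le k^C(4\varepsilon)^j$. Since $\|u^j\|_*\le n^j/(j-1)!$,
$$|a_j|\,\|u^j\|_*\le b_j:=k^C\frac{(2k/15)^j}{(j-1)!}.$$
These bounds are deterministic, and they satisfy
$$\sum_{j\ge1}b_j\le k^{C+1}e^{2k/15},\qquad\sum_{j>k}b_j\le2k^{C+1}e^{-k}.$$
Let $h=\sum_{j>k}a_ju^j$, so that $g-h\in K$. By (3), the triangle inequality and Markov's inequality, outside a further event of probability $2/k$,
$$\|g\xi\|\le k\sum_{j\ge1}b_j,\qquad\|h\xi\|+|\langle h\xi,\xi\rangle|\le2k\sum_{j>k}b_j .$$
For large $k$, this gives $|\ell(g-h)-\ell(g)|\le1$. Hence $Q_n\ge ck\ln k$. □

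**Proof of Theorem 4.2:** Put
$$\varepsilon=\sqrt\delta,\qquad b=\tfrac k4\ln(1/\varepsilon),\qquad n=\lceil b^3\rceil,\qquad s_0=b/n .$$
Taking $\delta_0$ small makes $\varepsilon$ small and $b$ large, uniformly in $k$. Let $\mu$ be the uniform law on $\mathcal I=[s_0,(1+\varepsilon)s_0]$. Let $\mathbb P_0$ be the model $1-f^\star=(1-\lambda_0z)^k$, with $\lambda_0=e^{s_0}$ and parameter $\theta_0$. Write $\xi=(1-\lambda_0z)^ky$.

**1. The alternatives.** For $s\in\mathcal I$, let $g_s\in K$ be the expansion of $1-\Phi_s$ in powers of $u$, truncated at degree $k$. The polynomial $(1-\lambda_0z)^k(1-g_s)$ defines an AR($k$) model $\mathbb P_s$, with parameter $\theta_s$. We have
$$d\mathbb P_s/d\mathbb P_0=e^{\ell(g_s)},\qquad\|\theta_s-\theta_0\|_{G_n}=\|g_s\xi\| .$$
In (10), $\lambda-1/\lambda\le5s_0$ and $0\le\lambda-\lambda_0\le2\varepsilon s_0$. Also $\|T_{u^j}\|\le e^bn^j/j!$ and $2e\varepsilon b/k\le\varepsilon^{3/4}$. Therefore
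$$\|T_{1-\Phi_s-g_s}\|\le5be^b\sum_{i\ge k}(2e\varepsilon b/k)^i\le10be^{-2b}.\tag{11}$$

**2. A rare event.** Let $\mathcal A$ be the event that $F$ has a zero $s_1\in\mathcal I$ and that
$$\big|\|\xi\|^2-n\big|\le Cb^2,\qquad\sup_{\mathcal I}|F'|\le\varepsilon^{-1}s_0^{-3/2},\qquad\int e^{\ell(24g_s)}d\mu(s)\le\varepsilon^{-2}.$$
Under $\mathbb P_0$, each of the three inequalities fails with probability at most $C\varepsilon^2$. For the first, use chi-square tails and $\ln(1/\varepsilon)\le4b$. For the second, note that $|F'(s_0)|+\int_{\mathcal I}|F''|$ has $L^2$ norm at most $Cs_0^{-3/2}$. For the third, use (3).

The probability that $F$ has opposite signs at the ends of $\mathcal I$ is $1/\pi$ times the angle between $(e^{-s_0t})_{t<n}$ and $(e^{-(1+\varepsilon)s_0t})_{t<n}$. Both vectors have squared norm at most $C/s_0$. Their $2\times2$ minors with $s_0t\le1$ and $2\le s_0t'\le3$ have size at least $c\varepsilon$, and there are at least $c/s_0^2$ of them. By Lagrange's identity, the angle is at least $c\varepsilon$. Hence $\mathbb P_0(\mathcal A)\ge c\varepsilon$.

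**3. Likely alternatives.** On $\mathcal A$, let
$$\mathcal I_1=\{s\in\mathcal I:|s-s_1|\le\varepsilon s_0e^{-ns_1}\}.$$
Then $\mu(\mathcal I_1)\ge e^{-ns_1}\ge e^{-2b}$. For $s\in\mathcal I_1$, we have $|F(s)|\le s_0^{-1/2}e^{-ns_1}$, $n|s-s_1|\le1$ and $s\le2/b^2$. By (4),
$$\ell(1-\Phi_s)\ge(s-s^2)(n-Cb^2)-C\ge ns_1-C>0 .$$
In particular $\|\Phi_s\xi\|\le\|\xi\|$. So (11) gives $\ell(g_s)\ge ns_1-C_2\ge b-C_2$, for an absolute constant $C_2$.

If moreover $\|g_s\xi\|^2\le b/24$, then $\ell(24g_s)\ge12b-24C_2$. Since $\varepsilon^{-2}\le e^{8b}$, the set of such $s$ has measure at most $e^{-4b+24C_2}\le\mu(\mathcal I_1)/2$. With $\mathcal I_2=\{s\in\mathcal I:\|g_s\xi\|^2>b/24\}$, we conclude that
$$\int_{\mathcal I_2}e^{\ell(g_s)}d\mu(s)\ge\tfrac12e^{-C_2}\qquad\text{on }\mathcal A .$$

**4. Change of measure.** Suppose that $\|\tilde\theta-\theta\|^2_{G_n}<b/96$ with probability at least $1-\delta$ under every $\theta$. Let $\mathcal A'$ be the part of $\mathcal A$ on which this inequality holds for $\theta_0$. Then $\mathbb P_0(\mathcal A')\ge c\sqrt\delta-\delta$.

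On $\mathcal A'$, the triangle inequality gives $\|\tilde\theta-\theta_s\|^2_{G_n}\ge b/96$ for all $s\in\mathcal I_2$. Thus
$$\delta\ge\int\mathbb P_s\big(\|\tilde\theta-\theta_s\|^2_{G_n}\ge b/96\big)d\mu(s)\ge\mathbb E_0\Big[\mathbf 1_{\mathcal A'}\int_{\mathcal I_2}e^{\ell(g_s)}d\mu(s)\Big]\ge\tfrac12e^{-C_2}(c\sqrt\delta-\delta).$$
This is impossible for small $\delta$. Since $b=\frac k8\ln(1/\delta)$, the theorem follows. □

## 6. Discussion

For arbitrary adaptive designs, feedback can cost the whole information gain. For a scalar signal regressed on a convex class of time-invariant filters, it costs a logarithmic factor, whatever the dynamics. For autoregressions of order $k$, the worst-case squared radius is of order exactly $k\ln(k/\delta)$.

The noise model is narrower than that of Maillard (2016). We assume independent Gaussian noise and a signal started at rest, and we do not cover martingale-difference noise or deterministic regressors. The absolute constants have not been optimized, so the intervals would need calibration before practical use.

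Two questions remain open within the model. We do not know whether the bound in terms of $\hat r_n$ holds with a single logarithm. For fixed $\delta$, we also do not know whether an estimator other than least-squares attains order $k$, rather than $k\ln k$, uniformly over AR($k$).
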